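# WORST-CASE RATES OF NASH EQUILIBRIUM LEARNING UNDER INPUT CONSTRAINTS FOR TWO-SUBNETWORK ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

This paper studies how fast any continuous-time algorithm can learn a Nash equilibrium of a convex-concave two-subnetwork zero-sum game. The agents are integrators with limited inputs and measure payoffs only at their own positions. Communication and computation are instantaneous, the horizon $T$ is known, and the duality gap is taken in the worst case over all dimensions. For double integrators with bounded mean-square acceleration, the optimal gap under bilinear coupling is $\Theta(T^{-2})$ for nonsmooth Lipschitz costs and $\Theta(T^{-8})$ for smooth costs. Under general smooth coupling it is $\Theta(T^{-4})$. Under general nonsmooth Lipschitz coupling it is $\Omega(T^{-4/3})$, so the accelerated rate is unattainable. The three tight rates extend to integrators of every order $m\ge2$. They also hold for pointwise bounded inputs, up to polylogarithmic factors.

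Keywords: two-subnetwork zero-sum game, Nash equilibrium learning, continuous-time algorithm, input constraint, lower bound

Classification: 91A10, 93A14, 90C60

## 1. INTRODUCTION

In a two-subnetwork zero-sum game, two teams compete over a payoff of which each agent knows only a part. Distributed algorithms that converge to a Nash equilibrium of such games were given in [4, 12].

Building on the differential equation for Nesterov's method [18], Zeng, Dou and Cui [22] obtained an $O(1/t^2)$ duality gap for nonsmooth games with bilinear coupling, and described this order as optimal. Related work establishes trajectory convergence and $o(1/t^2)$ estimates for fixed differentiable problems [2, 8], and robustness through restarting [11].

However, optimality has no meaning in continuous time until the clock is fixed, because rescaling time produces any rate [20]. Two normalizations have been studied. Muehlebach and Jordan [14] normalize the linearization of autonomous dynamics at a nondegenerate minimizer. Ushiyama, Sato and Matsuo [19] select, for a given equation, the time scale at which explicit discretization is stable. Neither gives a lower bound over all algorithms for merely convex or nonsmooth problems. Path lengths of particular methods have also been estimated [5], but length does not account for inertia.

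The dynamics in [22] suggest a physical normalization. Although their gains grow with time, the accelerations remain bounded, and each cost is evaluated only at the position of its agent. This paper asks for the best rate among all algorithms with these two features. For double integrators with bounded mean-square acceleration, the answer is as follows.

| | Bilinear coupling | General convex-concave coupling |
|---|---|---|
| Nonsmooth, Lipschitz | $\Theta(T^{-2})$ | $\Omega(T^{-4/3})$ and $O(T^{-2/3})$ |
| Lipschitz gradient | $\Theta(T^{-8})$ | $\Theta(T^{-4})$ |

These are worst-case rates over all dimensions, for a known horizon and with instantaneous communication and computation. The contributions are the following.

1. For bilinear coupling, the minimax gap is determined for every integrator order $m\ge2$ and every Hölder exponent $\nu\in[0,1]$ of the subgradients. Its order is $T^{-m(1+3\nu)/(2m-3)}$. The bounds match up to constants for mean-square input constraints, and up to polylogarithmic factors for pointwise ones. Thus the exponent in [22] is optimal for nonsmooth costs, whereas smooth costs allow the exponent 8.

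2. Bilinearity cannot be dropped. For general Lipschitz convex-concave payoffs, no double-integrator algorithm guarantees $o(T^{-4/3})$. Counting subgradient evaluations does not reveal this separation, since $k$ evaluations give a gap $O(k^{-1/2})$ in both nonsmooth classes. For general smooth payoffs the minimax order is $T^{-2m/(2m-3)}$, with the same precision as in item 1.

Section 2 collects preliminaries. Section 3 presents the model and the algorithm. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. MATHEMATICAL PRELIMINARY

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $t_+=\max\{t,0\}$. For a sequence, $\Delta z_k=z_k-z_{k-1}$ and $\Delta^2z_k=\Delta z_k-\Delta z_{k-1}$. The letter $C$ and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the integrator order $m$.

### 2.2. Nonsmooth Analysis

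For a finite convex function $F$, we write $\xi\in\partial_\varepsilon F(z)$ if $F(z')\ge F(z)-\varepsilon+\langle\xi,z'-z\rangle$ for all $z'$, and $\partial F=\partial_0F$. Adding two such inequalities gives

$$\langle\xi-\xi',z-z'\rangle\ge-\varepsilon\qquad\text{for }\xi\in\partial_\varepsilon F(z),\ \xi'\in\partial F(z').\tag{1}$$

For a finite convex-concave function $U$ and $z=(x,y)$, let $V(z)$ be an element of $\partial_xU(z)\times\partial_y(-U)(z)$. Then

$$U(x,y')-U(x',y)\le\langle V(z),z-z'\rangle\qquad\text{for all }z'=(x',y'),\tag{2}$$

and consequently $V$ is monotone.

## 3. PROBLEM FORMULATION AND DISTRIBUTED ALGORITHM

### 3.1. Problem Description

Two connected undirected graphs $\mathcal G_1$ and $\mathcal G_2$ are joined by a set $\mathcal N_0$ of cross edges, with $(1,1)\in\mathcal N_0$. The first subnetwork chooses $x\in\mathbb R^p$ to minimize, and the second chooses $y\in\mathbb R^q$ to maximize,

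$$U(x,y)=\sum_if_i(x)+\sum_{(i,j)\in\mathcal N_0}\phi_{ij}(x,y)-\sum_jg_j(y).$$

All functions are finite, $f_i$ and $g_j$ are convex, and $\phi_{ij}$ is convex-concave.

**Assumption 3.1.** The game has a Nash equilibrium of norm at most $R$ and belongs to one of the following classes.

- $\mathcal B_\nu$, $\nu\in[0,1]$: each $\phi_{ij}(x,y)=y^\top H_{ij}x$, and $F(z)=\sum_if_i(x)+\sum_jg_j(y)$ satisfies $\|\xi-\xi'\|\le M\|z-z'\|^\nu$ for all $\xi\in\partial F(z)$, $\xi'\in\partial F(z')$. Here $0^0=1$.
- $\mathcal C_1$: $U$ has an $M$-Lipschitz gradient.
- $\mathcal C_0$: $U$ is $M$-Lipschitz.

In the bilinear case, put $H=\sum H_{ij}$ and $J(x,y)=(H^\top y,-Hx)$.

Each agent has its own position $x_i(t)$ or $y_j(t)$ and starts at rest at the origin. Its input $u$ is the $m$th derivative of its position, where $m\ge2$. For a given $\beta\in[1,\infty]$, every input must satisfy

$$\Big(\frac1T\int_0^T\|u(t)\|^\beta\,\mathrm dt\Big)^{1/\beta}\le a.\tag{3}$$

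The cases $\beta=1,2,\infty$ limit fuel, energy and amplitude, respectively.

**Definition 3.2.** An *algorithm* assigns inputs satisfying (3) to every game of the class and every value of a random seed, in a measurable way. It may depend on $M,R,a,T$, the dimensions and the graphs, and it must be local in the following sense.

Fix the seed and run the algorithm on a game $\Gamma$ up to time $t$. Suppose that the functions $f_i$, $g_j$, $\phi_{ij}$ of a game $\Gamma'$ agree with those of $\Gamma$ on neighborhoods of the paths traced by $x_i$, $y_j$, $(x_i,y_j)$, respectively. Then the runs on $\Gamma$ and $\Gamma'$ coincide on $[0,t]$.

Accuracy is measured by the nonnegative duality gap

$$G(x,y)=\max_{\|(x',y')\|\le2R}\big[U(x,y')-U(x',y)\big].$$

The minimax gap of a class is

$$\mathcal E_\beta=\sup_{p,q}\ \inf_{\text{algorithms}}\ \sup_{\text{games}}\ \mathbb E\max_{i,j}G(x_i(T),y_j(T)).$$

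Define

$$Q=\frac{aT^m}{R},\qquad N=Q^{2/(2m-3)},\qquad \varepsilon_*=\begin{cases}MR^{1+\nu}N^{-(1+3\nu)/2}&\text{for }\mathcal B_\nu,\\ MR^2N^{-1}&\text{for }\mathcal C_1.\end{cases}$$

Throughout, $Q$ exceeds a sufficiently large constant depending only on $m$.

**Remark 3.3.** Definition 3.2 permits time-varying gains, derivative feedback, resets, unlimited memory and continuous measurement of derivatives of any order. It also permits all agents to pool their information. The lower bounds hold in this generality.

### 3.2. Distributed Algorithm

All agents in a subnetwork apply the same input. They therefore stay in consensus, and the joint position is a single point $z=(x,y)$. The algorithm generates measurement points with small second differences and steers $z$ through them. The points come from the following auxiliary problems.

**Definition 3.4.** Let $B$ be an affine monotone map, $c$ a starting point, and $A,\iota>0$.

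*Task $(B,c,A,\iota)$ for the class $\mathcal B_\nu$.* It is assumed that $\partial F+B$ has a zero, and $z^*$ denotes the one nearest to $c$. The *size* and *difficulty* of the task are

$$D=(\|z^*-c\|^2+\iota^2)^{1/2},\qquad\chi=(8AM\iota^{\nu-1})^{2/(1+3\nu)}.$$

A solution is a pair $(z,\xi)$ with $\|z-c\|\le3D$, $\xi\in\partial_{D^2/A}F(z)$ and $\|\xi+B(z)\|\le D/A$.

*Task $(B,c,A)$ for the class $\mathcal C_1$.* It is assumed that $V+B$ has a zero, and $z^*$ denotes the one nearest to $c$. Here $D=\|z^*-c\|$ and $\chi=12AM$. A solution is a point $z$ with $\|z-c\|\le3D$ and $\|V(z)+B(z)\|\le D/A$.

A *direct step* takes one measurement at $c$ and solves the corresponding linear equation:

$$\xi+B(z)+\frac{z-c}{2A}=0\ \text{ with }\xi\in\partial F(c),\qquad\text{or}\qquad V(c)+B(z)+\frac{z-c}{4A}=0.\tag{4}$$

A *reduction* replaces a task by $K$ successive subtasks. To describe it, translate coordinates so that $c=0$, and set all iterates with index $k\le0$ to zero.

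For $\mathcal B_\nu$, let

$$\alpha_k=\frac{12Ak}{K(K+1)},\qquad A_k=\sum_{i\le k}\alpha_i,\qquad\tau_k=\frac{\alpha_k}{A_k}=\frac2{k+1}.$$

For $k=1,\dots,K$, compute

$$\begin{aligned}
&c_k=(1-\tau_k)z_{k-1}+\tau_kw_{k-1},\qquad \hat v_k(z)=z_{k-1}+(z-z_{k-1})/\tau_k,\\
&B_k(z)=B(\hat v_k(z))+\big(\hat v_k(z)-w_{k-1}+z-z_{k-1}\big)/\alpha_k,\\
&(z_k,\xi_k)\ \text{ solves }\ (B_k,\,c_k,\,32\alpha_k\tau_k,\,\tau_k\iota/\sqrt K),\\
&v_k=\hat v_k(z_k),\qquad w_k=w_{k-1}-\alpha_k(\xi_k+B(v_k))-\Delta z_k.
\end{aligned}\tag{5}$$

The output is $z_K$ together with $\bar\xi=\sum_k\alpha_k\xi_k/A_K$.

For $\mathcal C_1$, let $\lambda=26A/K$, compute

$$c_k=z_{k-1}+\Delta z_{k-1},\qquad B_k(z)=B(z)+\frac{(1+4/k)z-z_{k-1}}{\lambda},\qquad z_k\text{ solves }(B_k,c_k,33\lambda),\tag{6}$$

and output $z_K$. In both reductions $B_k$ is strongly monotone, so each subtask has a unique zero.

**Remark 3.5.** Each agent measures a least-norm local subgradient, and sums are formed along spanning trees. Every linear system that occurs below has a matrix $\alpha I+\alpha'J$ with $\alpha>0$. Conjugate gradients on the normal equations solve it with finitely many products by the local matrices $H_{ij}$ and $H_{ij}^\top$. Hence only vectors are exchanged, and only along edges. Unlike in [22], auxiliary vectors also cross $\mathcal N_0$. The number of messages is not optimized.

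## 4. MAIN RESULT

### 4.1. Convergence of Algorithm

**Lemma 4.1.** There is an absolute constant $C_0$ with the following properties.

(i) If $\chi\le1$, the direct step (4) solves the task.

(ii) For every $K\ge1$, reduction (5) or (6) solves the task. Its subtasks have difficulty at most $C_0\chi/K$. Their starting points and sizes satisfy $c_1=c$ and

$$\sum_{k=1}^K\big(k\|\Delta c_k\|^2+k^2\|\Delta^2c_k\|^2+k^2D_k^2\big)\le C_0D^2,\tag{7}$$

where $c_0=c_{-1}=c$.

The proof is in the Appendix.

**Theorem 4.2.** For the classes $\mathcal B_\nu$ and $\mathcal C_1$, deterministic algorithms achieve the following bounds.

(i) If $\beta\le2$, then $\mathcal E_\beta\lesssim\varepsilon_*$.

(ii) For every $\beta\le\infty$, $\mathcal E_\beta\lesssim\varepsilon_*(\log Q)^C$.

(iii) On the subclass of $\mathcal B_0$ with $\|H\|R\le M$, $\mathcal E_\beta\lesssim\varepsilon_*$ for every $\beta\le\infty$.

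*Proof.* Consider the task $(J,0,A,R)$ for $\mathcal B_\nu$, or $(0,0,A)$ for $\mathcal C_1$. Its size is at most $\sqrt2R$. In the bilinear case, a solution satisfies

$$U(x,y')-U(x',y)=F(z)-F(z')+\langle Jz,z-z'\rangle\le D^2/A+\langle\xi+Jz,z-z'\rangle.$$

By this inequality or by (2), $G(z)\lesssim R^2/A$. Up to a constant, $R^2/A$ equals $\varepsilon_*$ with $N$ replaced by $\chi$. It remains to determine which difficulties can be handled in time $T$. Put $\sigma=3/(2m)$.

(i) Apply one reduction with $K=\lceil C_0\chi\rceil$ and solve each subtask by a direct step. The measurement at $c_k$ then determines $c_{k+1}$, where $c_{K+1}$ denotes the output point.

Let the leg from $c_{k-1}$ to $c_k$ last $T_k=T_1k^{-\sigma}$ for $k\le K$. Choose $T_1\asymp TK^{\sigma-1}$ so that these durations sum to $T/2$, and let $T_{K+1}=T/2$. Fix a polynomial $P$ whose derivatives of orders $0,\dots,m-1$ vanish at $0$ and at $1$, except that $P(1)=P'(1)=1$.

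The agents rest during the first leg. On leg $k\ge2$ they follow, in local time $t\in[0,T_k]$,

$$c_{k-1}+\frac{t}{T_{k-1}}\Delta c_{k-1}+P(t/T_k)\,\omega_k,\qquad\omega_k=\Delta c_k-\frac{T_k}{T_{k-1}}\Delta c_{k-1}.$$

This leg ends at $c_k$ with velocity $\Delta c_k/T_k$, so the legs join with $m-1$ continuous derivatives. The input on leg $k$ has norm at most $C\|\omega_k\|/T_k^m$.

For $k\le K$ we have $\|\omega_k\|\le\|\Delta^2c_k\|+\|\Delta c_{k-1}\|/k$. By (7),

$$\int_0^{T/2}\|u\|^2\,\mathrm dt\lesssim T_1^{1-2m}\sum_{k=2}^Kk^{3-\sigma}\|\omega_k\|^2\lesssim T_1^{1-2m}K^{1-\sigma}R^2\lesssim T\Big(\frac{RK^{m-3/2}}{T^m}\Big)^2.$$

On the last leg, (7) gives

$$\|\omega_{K+1}\|\lesssim\|c_{K+1}\|+\|c_K\|+K\|\Delta c_K\|\lesssim R\sqrt K\le RK^{m-3/2}.$$

Hence (3) holds with $\beta=2$, and so with every $\beta\le2$, when $\chi$ is a sufficiently small constant multiple of $N$.

(ii) Now the agents stop at each point they visit. Under $\|u\|\le a$, a rest-to-rest move of length $\ell$ can be made in time $C(\ell/a)^{1/m}$.

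Solve tasks recursively. If $\chi\le4$, use $K=\lceil4C_0\rceil$ and direct steps. Otherwise use $K=\lceil C_0\sqrt\chi\rceil$, so that the subtasks have difficulty at most $\sqrt\chi$. After each task, return to its starting point. Let $S(\chi)$ be the least constant such that the moves satisfy $\sum\ell^{1/m}\le S(\chi)D^{1/m}$ for all tasks of difficulty at most $\chi$.

Hölder's inequality and (7) give

$$\sum_k\|\Delta c_k\|^{1/m}\lesssim K^{1-1/m}D^{1/m},\qquad\sum_kD_k^{1/m}\lesssim K^{1-\sigma}D^{1/m}.$$

The first sum also bounds the return move. Therefore $S(4)\le C$ and, for $\chi>4$,

$$S(\chi)\le C\chi^{(1-1/m)/2}+C\chi^{(1-\sigma)/2}S(\sqrt\chi).$$

Since $m\ge2$, we have $(1-1/m)/2\le1-\sigma$. Thus $s(\chi)=S(\chi)/\chi^{1-\sigma}$ satisfies $s(\chi)\le C+Cs(\sqrt\chi)$. After at most $\log_2\log_2\chi$ iterations the argument lies in $(2,4]$, so $s(\chi)\lesssim(\log\chi)^C$.

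Including the final move to the output, the total time is at most $C(R/a)^{1/m}\chi^{1-\sigma}(\log\chi)^C$. This is at most $T$ for some $\chi\gtrsim N/(\log Q)^{C}$, after enlarging $C$.

(iii) Use the algorithm of part (i). Here $\xi_k\in\partial F(c_k)$ and $-Jz^*\in\partial F(z^*)$. Put $d_k=v_k-w_{k-1}$. Estimate (16) in the Appendix gives $\|v_k-z^*\|\lesssim R$ and $\|\Delta z_k\|\lesssim R/\sqrt k$. Hence

$$\|\xi_k+Jv_k\|\le M+\|H\|\,\|v_k-z^*\|\lesssim M.$$

Since $\alpha_k\lesssim R/(M\sqrt K)$, it follows that $\|\Delta w_k\|\lesssim R/\sqrt k$. By (13), $\|v_k-w_k\|\le(\|d_k\|+R/\sqrt K)/16$. As $d_k=\Delta w_k+v_k-w_k$, both $d_k$ and $v_k-w_k$ have norm at most $CR/\sqrt k$.

The identities (17) now give $\|\omega_k\|\lesssim Rk^{-3/2}$ for $k\le K$. Thus $\|u(t)\|\lesssim RK^{m-3/2}/T^m$ at all times, and the choice of $\chi$ in part (i) applies. □

### 4.2. Lower Bound for Bilinear Coupling

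The hard games contain hidden directions that are discovered in order. An agent has almost no velocity along a direction it has just discovered, and this limits the rate of discovery.

Draw orthonormal vectors $e_1,\dots,e_n$ successively. Each is uniformly distributed among the unit vectors orthogonal to its predecessors in a prescribed factor, $\mathbb R^p\times\{0\}$ or $\{0\}\times\mathbb R^q$. Write $z[i]=\langle e_i,z\rangle$, and let $\Pi_{j,s}$ be the projection onto the span of $e_{j-s+1},\dots,e_j$. Given $n\ge4r$ and $0=\theta_0<\theta_1<\dots<\theta_r$, define

$$\mathcal S_j=\{z:\|\Pi_{j,s}z\|\le\theta_s\text{ for }1\le s\le r\},\qquad\mu=\min_{1\le s\le r}\theta_s/s^m.$$

**Lemma 4.3.** For $r\le j\le n$, let $\Gamma_j$ be a game of the class that depends only on $e_1,\dots,e_j$. Suppose that these games have a single nonzero local function, either $f_1$ throughout or $\phi_{11}$ throughout. Suppose also that the payoffs of $\Gamma_j$ and $\Gamma_{j+1}$ agree on

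$$\{z\in2\mathcal S_j:\ |z[j+1]|\le2\theta_1\}.\tag{8}$$

If $aT^m<2^{-m-2}\mu n^m$ and $p,q$ are large enough, then every algorithm run on $\Gamma_n$ satisfies $(x_1(T),y_1(T))\in\mathcal S_n$ with probability at least $1/2$.

*Proof.* Run the algorithm on all the games with the same seed. Let $z^j=(x_1,y_1)$ and $u^j$ be the trajectory and input on $\Gamma_j$. Then $\int_0^T\|u^j\|\le2aT$ and

$$z^j(t)=\int_0^t\frac{(t-t')^{m-1}}{(m-1)!}\,u^j(t')\,\mathrm dt'.\tag{9}$$

Let $\eta=\min_s(\theta_s-\theta_{s-1})/(2r)$. The input $u^j$ is determined by the seed and $e_1,\dots,e_j$. Conditionally on these, $|\langle e_{j+1},u^j(t)\rangle|$ has mean at most $\|u^j(t)\|/\sqrt{\min\{p,q\}-n}$. Take $p,q\ge n+(4naT^m/\eta)^2$. By Markov's inequality, with probability at least $1/2$,

$$T^{m-1}\int_0^T|\langle e_{j+1},u^j\rangle|\,\mathrm dt\le\eta\qquad\text{for all }r\le j<n.\tag{10}$$

Assume (10), and let $t_j$ be the largest $t\le T$ with $z^j([0,t])\subset\mathcal S_j$. By (9) and (10), the path $z^j([0,t_j])$ lies in the interior of the set (8). Locality gives $z^{j+1}=z^j$ on $[0,t_j]$. This path also lies in $\mathcal S_{j+1}$, because $\theta_{s-1}+\eta\le\theta_s$. Hence $t_j\le t_{j+1}$, and $z^n=z^j$ on $[0,t_j]$.

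Suppose that $t_n<T$. For each $j\ge2r$ there is then an $s\le r$ with $\|\Pi_{j,s}z^n(t_j)\|=\theta_s$. By (10), the part of the integral (9) over $[0,t_{j-s}]$ contributes at most $s\eta\le\theta_s/2$ to this norm. Therefore

$$\frac{\mu s^m}2\le\frac{\theta_s}2\le(t_j-t_{j-s})^{m-1}\int_{t_{j-s}}^{t_j}\|u^n\|\,\mathrm dt.$$

Start at $j=n$ and replace $j$ by $j-s$ until $j<2r$. The resulting time intervals do not overlap, and the numbers $s$ sum to at least $n/2$. Take $m$th roots, sum, and apply Hölder's inequality:

$$\frac n2\Big(\frac\mu2\Big)^{1/m}\le(2aT^m)^{1/m}.$$

This contradicts the hypothesis. Hence $t_n=T$. □

**Theorem 4.4.** For every $\nu\in[0,1]$ and $\beta\in[1,\infty]$, the class $\mathcal B_\nu$ satisfies $\mathcal E_\beta\gtrsim\varepsilon_*$. This already holds for games with $H=0$.

*Proof.* Take all $e_i$ in the $x$-space. Let $\delta=R/(12n^{3/2})$ and $b_i=6\delta(2n-i)$. Define $\Gamma_j$ by

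$$\varphi_j(x)=\max\{0,\,b_1-x[1],\dots,b_j-x[j]\},\qquad f_1(x)=\frac{M\delta^\nu}2\min_{x'}\Big(\varphi_j(x')+\frac{\|x'-x\|^2}{2\delta}\Big).$$

The minimum is the Moreau envelope of a 1-Lipschitz convex function. It is attained within distance $\delta$ of $x$ and is at least $\varphi_j(x)-\delta/2$. Its gradient has norm at most 1 and is $1/\delta$-Lipschitz. Since $\min\{2,t/\delta\}\le2(t/\delta)^\nu$, the function $f_1$ has the required Hölder constant. It attains its minimum 0 at $\sum_{i\le j}b_ie_i$, which has norm at most $R$.

Take $r=1$ and $\theta_1=\delta$. If $x'$ is within distance $\delta$ of the set (8), then

$$b_j-x'[j]\ge b_j-3\delta=b_{j+1}+3\delta\ge b_{j+1}-x'[j+1].$$

So $\Gamma_j$ and $\Gamma_{j+1}$ agree on (8). Since $\mu n^m=Rn^{m-3/2}/12$, Lemma 4.3 applies with some $n\asymp N$. On $\mathcal S_n$,

$$G(x,y)=f_1(x)\ge\frac{M\delta^\nu}2\Big(b_n-\frac{3\delta}2\Big)\ge2Mn\delta^{1+\nu}\gtrsim\varepsilon_*.$$

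Averaging over the directions yields a fixed game with expected gap at least half this value. □

### 4.3. Games without Bilinear Coupling

Now take $e_i$ in the $x$-space for odd $i$ and in the $y$-space for even $i$. Let $n$ be even, $h>0$, $\kappa=h/(8n)$ and $\delta=\kappa/2$. Let $\rho$ be one of

$$\rho_0(t)=(|t|-\delta)_+,\qquad\rho_1(t)=\tfrac12(|t|-\delta)_+^2.$$

The game $\Gamma_j$ has $\phi_{11}=U_j$, where

$$U_j(z)=\min_{v_{\rm odd}}\max_{v_{\rm even}}\Big\{\sum_{i\le j,\ i\text{ odd}}v_i(v_{i+1}-v_{i-1})+\sum_{i\le j}(-1)^{i+1}\big(\kappa|v_i|+\rho(z[i]-v_i)\big)\Big\}.\tag{11}$$

The scalars $v_1,\dots,v_j$ range over $[-h,h]$, while $v_0=h$ and $v_{j+1}=0$.

**Lemma 4.5.** The function $U_j$ is convex-concave and has a Nash equilibrium of norm at most $R_0=h\sqrt n$. It is $\sqrt n$-Lipschitz if $\rho=\rho_0$, and has a 1-Lipschitz gradient if $\rho=\rho_1$. If a saddle point in (11) has $|v_j|\le\kappa$, and $|z[j+1]|\le\delta$, then $U_{j+1}(z)=U_j(z)$.

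*Proof.* The expression in (11) is jointly convex in $(x,v_{\rm odd})$ and jointly concave in $(y,v_{\rm even})$. By the minimax theorem, $U_j$ is convex-concave and saddle points $v$ exist. They are characterized by the existence of $\gamma_i\in\partial\rho(z[i]-v_i)$ with

$$\gamma_i\in v_{i+1}-v_{i-1}+\kappa\,\partial|v_i|+N_{[-h,h]}(v_i),\qquad1\le i\le j,\tag{12}$$

where $N_{[-h,h]}$ is the normal cone. Joint convexity and concavity also show that $\sum_i\gamma_ie_i\in\partial_xU_j(z)\times\partial_y(-U_j)(z)$.

Let $v^*$ be a saddle point of (11) with the $\rho$-terms omitted. At $z=\sum_iv_i^*e_i$, condition (12) holds with $\gamma=0$, so this point is a Nash equilibrium.

For $\rho_0$, we have $|U_j(z)-U_j(z')|\le\sum_i|z[i]-z'[i]|\le\sqrt n\|z-z'\|$. For $\rho_1$, the right side of (12) is monotone in $v$, and $\rho_1'$ is nondecreasing and 1-Lipschitz. Hence

$$\sum_i(\gamma_i-\gamma_i')(z[i]-z'[i])\ge\|\gamma-\gamma'\|^2.$$

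The subdifferential thus has a 1-Lipschitz selection, which gives the smoothness claim.

For the last claim, append $v_{j+1}=\gamma_{j+1}=0$. This satisfies (12) for $U_{j+1}$ and leaves the value unchanged. □

**Theorem 4.6.** Let $\beta\in[1,\infty]$.

(i) For $m=2$, the class $\mathcal C_0$ satisfies $MR\,Q^{-2/3}\lesssim\mathcal E_\beta\lesssim MR\,Q^{-1/3}$.

(ii) For every $m\ge2$, the class $\mathcal C_1$ satisfies $\mathcal E_\beta\gtrsim\varepsilon_*$.

*Proof.* In both cases let $\theta_1=\kappa/4$. The other parameters are as follows.

- For (i), take $\rho=\rho_0$ and an even integer $k\ge20$. Let $h=k^2$, $n=k^3$, $r=5h$, and $\theta_s=10^{-3}s^{3/2}$ for $s\ge2$. Then $\mu\gtrsim1/k$.
- For (ii), take $\rho=\rho_1$, $h=1$, $n=4r$ and $\theta_s=(1.1)^{s-1}\theta_1$. Let $r$ be so large that $(1.1)^{r-1}>8n$. Then $\mu\gtrsim1/n$.

*Step 1: consecutive games agree on (8).* By Lemma 4.5, it suffices to prove $|v_j|\le\kappa$ for $z\in2\mathcal S_j$. Suppose otherwise. Condition (12) is invariant under a change of all signs, and we use only $|v_0|\le h$ about $v_0$. So we may assume $v_j>\kappa$. Whenever $v_i>0$, (12) gives

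$$v_{i-1}\ge v_{i+1}+\kappa-\gamma_i.$$

We show that this forces $v_{j-r}>h$, which is impossible.

In case (i), call $s\in\{1,\dots,r-1\}$ *bad* if $|z[j-s]|>s/8$. All other $s\in\{0,\dots,r-1\}$ are *good*. If $b$ of the numbers $1,\dots,s$ are bad, then

$$\frac{b^3}{192}\le\|\Pi_{j,s+1}z\|^2\le4\cdot10^{-6}(s+1)^3,$$

so $b\le(s+1)/8$.

We prove $v_{j-s}\ge s/4$ by induction. Suppose that this holds up to $s<r$. For each good $s'\le s$ we have $v_{j-s'}>|z[j-s']|+\delta$, and hence $\gamma_{j-s'}=-1$. For $s'=0$ this uses $v_j>\kappa$, and for $s'\ge1$ it uses $\delta<1/8$. For bad $s'$ we have $\gamma_{j-s'}\le1$. Summing the recursion over $s'=s,s-2,\dots$ gives

$$v_{j-s-1}\ge\frac{s+1}2-2b\ge\frac{s+1}4.$$

Thus $v_{j-r}\ge5h/4>h$.

In case (ii), $-\gamma_i\ge v_i-|z[i]|-\delta$ and $|z[j-s]|\le\frac\kappa2(1.1)^s$. Whenever $v_{j-s}>0$, it follows that

$$v_{j-s-1}\ge v_{j-s+1}+v_{j-s}+\frac\kappa2-\frac\kappa2(1.1)^s.$$

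For $s=0$ this gives $v_{j-1}>\kappa$. Since $1.1^{-2}+1.1^{-1}-\frac12>1$, induction gives $v_{j-s}\ge\kappa(1.1)^{s-1}$. Thus $v_{j-r}>8n\kappa=h$.

*Step 2: the gap on $\mathcal S_n$.* Let $y'=h\sum_{i\text{ even}}e_i$. Choosing $v_i=h$ for all even $i$ in (11) gives $U_n(x,y')\ge-\kappa hn/2$.

Take weights $\pi_i\ge0$ on the even indices, with sum $h$. Let $x'$ be the vector in the span of the odd $e_i$ with $x'[i]=\sum_{l>i}\pi_l$. Then $\|(x',y')\|\le R_0$. Choosing $v_i=x'[i]$ for all odd $i$ gives

$$U_n(x',y)\le\frac{\kappa hn}2-h^2+\sum_{i\text{ even}}\big(\pi_iz[i]+\rho^*(\pi_i)\big),$$

where $\rho^*$ is the convex conjugate.

In case (i), put $\pi_i=1$ on the last $h$ even indices. On $\mathcal S_n$ the last sum is at most $\sqrt{2h}\,\theta_{2h}+\delta h=h^2/250+\delta h$. In case (ii), put $\pi_n=h$. The sum is then at most $h\theta_1+\delta h+h^2/2$. Since $\kappa hn=h^2/8$, both cases yield

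$$U_n(x,y')-U_n(x',y)\ge h^2/4\qquad\text{on }\mathcal S_n.$$

*Step 3: scaling.* Replace $U_j(z)$ by $\Lambda U_j(R_0z/R)$. This multiplies the thresholds by $R/R_0$, so Lemma 4.3 applies when $Q<2^{-m-2}\mu n^m/R_0$.

In case (i), $\Lambda=MR/(R_0\sqrt n)$ places the games in $\mathcal C_0$. Since $\mu n^2/R_0\gtrsim k^{3/2}$, we may take $k\asymp Q^{2/3}$. With probability at least $1/2$, the gap is at least $\Lambda h^2/4=MR/(4k)$.

In case (ii), $\Lambda=MR^2/R_0^2$ places the games in $\mathcal C_1$. Since $\mu n^m/R_0\gtrsim n^{m-3/2}$, we may take $n\asymp N$. With probability at least $1/2$, the gap is at least $MR^2/(4n)$. Averaging over the directions proves both lower bounds.

*Step 4: the upper bound in (i).* Starting from $z_1=0$, run $z_{l+1}=z_l-\frac R{M\sqrt K}V(z_l)$ for $K$ steps, and let $\bar z$ be the average of $z_1,\dots,z_K$. Here $\|V\|\le\sqrt2M$. Expanding $\|z_{l+1}-z'\|^2$ and using (2) gives $G(\bar z)\le3MR/\sqrt K$. Taking $z'$ to be an equilibrium gives $\|\bar z\|\le3R$. Visiting these points by rest-to-rest moves takes time at most $CK^{3/4}\sqrt{R/a}$, which allows $K\asymp Q^{2/3}$. □

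### 4.4. Comparison with Existing Results

For $m=2$ we have $N=Q^2$, and Theorems 4.2, 4.4 and 4.6 give the table in Section 1. The hard games depend on $T$, and their dimension is polynomial in $Q$. The lower bounds are therefore compatible with faster asymptotic convergence on a fixed game, as in [8].

**Remark 4.7.** By [22, Theorem 4.2(i)], the state of the algorithm in [22] and $t$ times its velocity are bounded, so its accelerations are bounded. On the games of Theorem 4.4, the Lagrangian gap used there is at least $f_1(x_1)-\min f_1$. Our lower bound therefore applies to that gap too. No local algorithm with bounded acceleration improves the exponent 2 on $\mathcal B_0$ uniformly in the dimension. By Theorem 4.6(i), none attains it on $\mathcal C_0$.

**Remark 4.8.** Several ingredients come from the theory of query complexity.

- Reduction (5) is an accelerated inexact proximal scheme in the style of [9, 13]. It uses extra damping as in [22], and a slack for Hölder functions as in [16].
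- Reduction (6) uses Halpern's anchoring [7]. See [10, 23] for recent related work on optimal higher-order query bounds for monotone problems.
- The function in Theorem 4.4 is Nemirovski's [15], smoothed as in [6] and randomly rotated as in [21]. Its length scale $Rn^{-3/2}$ also governs ball oracles [3].
- Formula (11) combines a bilinear chain of the kind used in [17] with a variant of the saddle envelope [1].

What is added here is the passage to physical time. It rests on the trajectories built from (7), the recursion for saturated inputs, Lemma 4.3, and the nonsmooth construction in Theorem 4.6(i).

## 5. CONCLUSION

For integrator agents of order $m\ge2$ with local measurements and instantaneous communication, this paper has determined the dimension-independent minimax gap of bilinearly coupled games and of smooth convex-concave games. With bounded acceleration, the order $T^{-2}$ is optimal for nonsmooth bilinear games and unattainable for general nonsmooth games.

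Two questions remain unresolved. The exact exponent for $\mathcal C_0$ with $m=2$ is only shown to lie between $2/3$ and $4/3$. It is also not known whether the polylogarithmic factor in Theorem 4.2(ii) is necessary.

## APPENDIX. PROOF OF LEMMA 4.1

**Direct steps.** Let $\ell=\|z-c\|$. For $\mathcal B_\nu$, we have $\xi\in\partial_\varepsilon F(z)$ with

$$\varepsilon=M\ell^{1+\nu}\le M\iota^{\nu-1}(\ell^2+\iota^2)\le\frac{\ell^2+\iota^2}{8A}.$$

By (1), (4) and the monotonicity of $B$, $\langle z-c,z-z^*\rangle\le2A\varepsilon$. Hence $\ell^2\le\ell\|z^*-c\|+(\ell^2+\iota^2)/4$, which gives $\ell^2\le2D^2$. Thus $\varepsilon\le D^2/A$ and $\|\xi+B(z)\|=\ell/(2A)\le D/A$.

For $\mathcal C_1$, put $W=V+B$. Then $W(z)=V(z)-V(c)-(z-c)/(4A)$, and monotonicity gives

$$0\le4A\langle W(z),z-z^*\rangle\le\tfrac13\ell(\ell+D)-\ell^2+\ell D.$$

Hence $\ell\le2D$ and $A\|W(z)\|\le\ell/3\le D$. This proves (i).

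**Reduction (5).** We have $32\alpha_k\tau_k\le768A/K^2$ and $\tau_k\iota/\sqrt K\ge\iota K^{-3/2}$. So each subtask has difficulty at most $768^2\chi/K$.

Let $z_k^*$ be the zero of subtask $k$. The map $B_k$ is strongly monotone with modulus $1/(\alpha_k\tau_k)$, so (1) gives

$$32\|z_k-z_k^*\|^2\le D_k^2+D_k\|z_k-z_k^*\|.$$

Hence $\|z_k-z_k^*\|\le D_k/4$. Put $d_k=v_k-w_{k-1}$. Then $z_k-c_k=\tau_kd_k$ and $v_k-w_k=\alpha_k(\xi_k+B_k(z_k))$. It follows that

$$\frac{D_k^2}{\tau_k^2}\le4\|d_k\|^2+\frac{2\iota^2}K,\qquad\|v_k-w_k\|\le\frac{D_k}{32\tau_k}.\tag{13}$$

With $\varepsilon_k=D_k^2/(32\alpha_k\tau_k)$, this yields

$$A_k\varepsilon_k+\tfrac12\|v_k-w_k\|^2\le\tfrac14\|d_k\|^2+\frac{\iota^2}{8K}.\tag{14}$$

The affine function $L_k(z)=F(z_k)-\varepsilon_k+\langle\xi_k,z-z_k\rangle$ lies below $F$. Since $A_kz_k=A_{k-1}z_{k-1}+\alpha_kv_k$, every $z'$ satisfies

$$A_kF(z_k)\le A_{k-1}F(z_{k-1})+\alpha_kL_k(z')+\alpha_k\langle\xi_k,v_k-z'\rangle+A_k\varepsilon_k.$$

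The monotonicity of $B$ and the update of $w_k$ give

$$\begin{aligned}
\alpha_k\langle\xi_k+B(z'),v_k-z'\rangle&\le-\langle\Delta w_k+\Delta z_k,v_k-z'\rangle\\
&=E_{k-1}-E_k-\tfrac12\|d_k\|^2+\tfrac12\|v_k-w_k\|^2-\tfrac k2\|\Delta z_k\|^2,
\end{aligned}$$

where $E_k=\frac12\|w_k-z'\|^2+\frac12\|z_k-z'\|^2$. Add these two inequalities, use (14), and sum. With $\bar L_k=\sum_{i\le k}\alpha_iL_i/A_k$, the result is

$$A_k\big[F(z_k)-\bar L_k(z')+\langle B(z'),z_k-z'\rangle\big]+E_k+\sum_{i\le k}\Big(\frac{\|d_i\|^2}4+\frac i2\|\Delta z_i\|^2\Big)\le\|z'\|^2+\frac{\iota^2}8.\tag{15}$$

At $z'=z^*$ the bracket is nonnegative. Therefore

$$\|w_k-z^*\|^2+\|z_k-z^*\|^2+\sum_{i\le k}\big(\tfrac12\|d_i\|^2+i\|\Delta z_i\|^2\big)\le2D^2.\tag{16}$$

In particular, $\|z_K\|\le(1+\sqrt2)D$. Since $A_K=6A$, taking $z'=z_K$ in (15) gives $F(z_K)-\bar L_K(z_K)\le D^2/A$. Hence $\bar\xi\in\partial_{D^2/A}F(z_K)$. Because $B$ is affine, summing the updates of $w_k$ gives

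$$A_K\|\bar\xi+B(z_K)\|=\|w_K+z_K\|\le4D.$$

So the output solves the task.

Finally, differencing $(k+1)\Delta z_k=2(v_k-z_{k-1})$ gives the first of the identities

$$(k+1)\Delta^2z_k=2d_k-2(v_{k-1}-w_{k-1})-3\Delta z_{k-1},\qquad c_k=z_k-\tau_kd_k.\tag{17}$$

By (13), (16) and (17), the sums over $k$ of $k\|\Delta z_k\|^2$, $k^2\|\Delta^2z_k\|^2$, $k^2\|z_k-c_k\|^2$ and $k^2D_k^2$ are each bounded by an absolute constant times $D^2$. This implies (7).

**Reduction (6).** Each subtask has difficulty $858\chi/K$. Put $W=V+B$ and

$$r_k=\lambda\big(V(z_k)+B_k(z_k)\big)=\Delta z_k+\lambda W(z_k)+\frac4kz_k.\tag{18}$$

Then $\|z_k-z_k^*\|\le\|r_k\|\le D_k/33$. Since $z_k-c_k=\Delta^2z_k$,

$$D_k\le\tfrac{33}{32}\|\Delta^2z_k\|,\qquad\|r_k\|\le\tfrac1{32}\|\Delta^2z_k\|.\tag{19}$$

Define

$$Y^2=K^2\|\Delta z_K\|^2+\sum_{k\le K}\big(k\|\Delta z_k\|^2+k^2\|\Delta^2z_k\|^2\big).$$

Pairing (18) with $z_k-z^*$ gives

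$$(1+4/k)\|z_k-z^*\|\le\|z_{k-1}-z^*\|+4D/k+\|r_k\|.$$

By induction and the Cauchy–Schwarz inequality, $\|z_K\|\le2D+\sum_k\|r_k\|\le2D+Y/16$.

Next subtract (18) at $k-1$ from (18) at $k$, and pair the result with $k(k-1)\Delta z_k$. The monotonicity of $W$ gives

$$k(k-1)\langle\Delta^2z_k,\Delta z_k\rangle+4(k-1)\|\Delta z_k\|^2-4\langle z_{k-1},\Delta z_k\rangle\le k(k-1)\langle\Delta r_k,\Delta z_k\rangle.$$

This also holds for $k=1$, where both sides vanish. The sum of the left sides over $k\le K$ is

$$\frac{K(K+1)}2\|\Delta z_K\|^2+\sum_k\Big((3k-2)\|\Delta z_k\|^2+\frac{k(k-1)}2\|\Delta^2z_k\|^2\Big)-2\|z_K\|^2.$$

Since $\Delta^2z_1=\Delta z_1$, this is at least $Y^2/4-2\|z_K\|^2$. By summation by parts and (19), the sum of the right sides is

$$K(K-1)\langle r_K,\Delta z_K\rangle-\sum_{k<K}\big\langle r_k,\,k(k+1)\Delta^2z_{k+1}+2k\Delta z_k\big\rangle\le\frac{Y^2}8.$$

Hence $Y^2/8\le2\|z_K\|^2\le16D^2+Y^2/64$. It follows that $Y\le13D$ and $\|z_K\|\le3D$. By (18),

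$$\lambda K\|W(z_K)\|\le Y+12D+Y/32\le26D,$$

so $z_K$ solves the task. The bound on $Y$, together with (19) and $c_k=z_k-\Delta^2z_k$, gives (7). □
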